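# THE MULTIDIMENSIONAL FILTER AND THE RESIDUALS OF NEWTON'S METHOD ON CONVEX INVERSE-POSITIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the multidimensional filter of Gould, Leyffer, and Toint leaves Newton's method untouched, and whether a stricter test could do the same. We answer both questions for solvable square systems with convex components and nonnegative inverse Jacobians. If each equation has its own filter coordinate and the margin is below a sharp, problem-dependent threshold, every exact Newton step is accepted, from any starting point. Conversely, a finite list of positive vectors is a subsequence of the Newton residuals of some such system if and only if no member is componentwise at least a convex combination of its predecessors. Thus, at zero margin, dominance is the strictest pairwise test on positive residuals that never interferes with Newton's method on this class, and its convex-hull version is the strictest test based on residuals alone. On a family of well-conditioned systems, with a standard radius update, placing two equations in one group raises the iteration count from four to at least a constant multiple of the initial residual norm.

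**Key words.** nonlinear equations, filter methods, Newton's method, M-matrices, trust-region algorithms

**AMS subject classifications.** 65H10, 65K05, 90C30

## 1. Introduction

We consider the system
$$c(x)=0, \tag{1.1}$$
where $c:\mathbb R^n\to\mathbb R^n$ has Jacobian $J$, and Newton's iteration
$$x_{k+1}=x_k+s_k,\qquad s_k=-J_k^{-1}r_k, \tag{1.2}$$
where $r_k=c(x_k)$ and $J_k=J(x_k)$. Inequalities between vectors or matrices are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $\Sigma=\{w\ge0:\langle w,e\rangle=1\}$.

Gould, Leyffer, and Toint [4] safeguard (1.2) by adapting the filter of Fletcher and Leyffer [3]. They divide the equations into groups and record the residual norm of each group. A trial point passes unless some earlier record is better, or nearly so, in every group. In their experiments this method behaved much like Newton's method with no safeguard, and it did somewhat better with many groups than with few. They left the choice of groups open.

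Their theory explains why the filter eventually refuses bad steps. It does not explain why good steps get through, and dominance appears there as a design choice borrowed from multicriteria optimization. We ask whether Newton's method itself respects this ordering, and whether it respects anything stronger.

We work in the classical setting for global convergence of (1.2): the components of $c$ are convex, $J(x)^{-1}\ge0$, and a solution exists. For $n\ge2$, the residual norms on this class can follow any prescribed finite positive sequence (Corollary 4.4). The residual vectors nevertheless obey an exact rule.

- With one group per equation, the filter accepts every exact Newton step if its margin $\gamma$ satisfies $\gamma\kappa<1$, where $\kappa$ measures the relative variation of the Jacobian. The constant 1 is sharp (section 3).
- Positive vectors $z_0,\dots,z_N$ occur in this order among the Newton residuals of some system in the class if and only if $z_k\notin\operatorname{conv}\{z_0,\dots,z_{k-1}\}+\mathbb R^n_+$ for every $k\ge1$ (Theorem 4.3). For two vectors, this is exactly the filter's dominance test at zero margin.
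- A grouping avoids rejections throughout the class, with a margin allowed to depend on the problem and starting point, if and only if every single equation is one of its groups (Corollary 4.4). For partitions and a standard radius update, the cost of grouping can be exponential in $\log\|r_0\|$ (Theorem 5.1).

The second result suggests a convex-hull filter. It has the same acceptance threshold on our class. On arbitrary problems with a fixed number $p$ of groups, it admits $O(\gamma^{-(p+1)/2})$ entries for each factor of two in residual norm, whereas the original test admits at least of order $\gamma^{-p}$.

The earlier results known to us on Newton-type steps in filter methods are asymptotic. Wächter and Biegler [12] treat constrained optimization, while Kanzow and Petra [7] and Milzarek and Ulbrich [9] obtain fast local convergence with multidimensional filters. Our acceptance result holds from the first iteration. It rests on the monotone Newton theorem [10, section 13.3].

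A combinatorial relative of the necessary condition is due to Mansour and Singh [8]. In policy iteration with two actions per state, a later set of improvable states never contains an earlier one. The converse question is in the spirit of the theorem of Greenbaum, Pták, and Strakoš [5] on GMRES residuals, and one step of our answer borrows Afriat's construction of a concave utility function [1]. We have not found the characterization, or its connection with filters, in the literature.

Section 2 describes the tests and the algorithm. Acceptance is proved in section 3 and the converse in section 4. Section 5 measures the cost of grouping, and section 6 discusses limitations.

## 2. Newton's method, filters, and trust regions

Let the nonempty, possibly overlapping, groups $\mathcal I_1,\dots,\mathcal I_p$ cover $\{1,\dots,n\}$, and put
$$\theta_j(x)=\|c_{\mathcal I_j}(x)\|,\qquad f(x)=\tfrac12\|\theta(x)\|^2 .$$
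We speak of *singleton groups* when $p=n$ and $\mathcal I_j=\{j\}$.

### 2.1. Two acceptance tests

A filter $\mathcal F$ is a list of earlier values of $\theta$. A trial value $\theta^+$ passes the *dominance test* if
$$\forall\,\theta_\ell\in\mathcal F\quad\exists\,j:\qquad \theta_{j,\ell}-\theta_j^+>\gamma\|\theta^+\|. \tag{2.1}$$
This is the version used in the experiments of [4]. We also introduce the *hull test*
$$\exists\,w\in\Sigma\quad\forall\,\theta_\ell\in\mathcal F:\qquad \langle w,\theta_\ell-\theta^+\rangle>\gamma\|\theta^+\|, \tag{2.2}$$
which can be decided by a linear program. Condition (2.2) implies (2.1), and the two agree if $\mathcal F$ has one entry. By the minimax theorem, (2.2) fails exactly when
$$\theta^++\gamma\|\theta^+\|e\in\operatorname{conv}\mathcal F+\mathbb R^p_+ . \tag{2.3}$$
An entry that is componentwise at least another entry may be deleted without changing either test.

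### 2.2. The algorithm

Let
$$m_k(s)=\tfrac12\sum_{j=1}^p\|c_{\mathcal I_j}(x_k)+J_{\mathcal I_j}(x_k)s\|^2$$
be the Gauss–Newton model. When $J_k$ is nonsingular, its minimizer is the Newton step. With test (2.1), the following is an instance of [4, Algorithm 2.1].

> **Algorithm 2.1.**
>
> **Step 0.** Choose $x_0$, $\Delta_0>0$, $\gamma\in(0,1/\sqrt p)$, and $0<\eta_1<\eta_2<1$. Start with $k=0$, an empty filter, and a flag that is off.
>
> **Step 1.** Stop if $\nabla f(x_k)=0$.
>
> **Step 2.** If the flag is off, let $s_k$ minimize $m_k$. If it is on, let $s_k$ be either a minimizer of $m_k$ in the ball $\|s\|\le\Delta_k$ or the Cauchy point in that ball.
>
> **Step 3.** Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/[m_k(0)-m_k(s_k)]$. Call the step *regular* if $\|s_k\|\le\Delta_k$ and $\rho_k\ge\eta_1$.
>
> **Step 4.** If the step is regular or $\theta(x_k+s_k)$ passes the test, set $x_{k+1}=x_k+s_k$ and turn the flag off. In that case, store $\theta(x_{k+1})$ in the filter unless the step is regular. Otherwise set $x_{k+1}=x_k$ and turn the flag on.
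>
> **Step 5.** Keep the radius if $\|s_k\|>\Delta_k$ or $\eta_1\le\rho_k<\eta_2$. Otherwise multiply it by a fixed factor, which lies in $(0,1)$ if $\rho_k<\eta_1$ and is at least 1 if $\rho_k\ge\eta_2$. Increase $k$ and return to Step 1.

For twice continuously differentiable $c$ and bounded iterates, [4, Theorem 3.4] gives $\liminf\|\nabla f(x_k)\|=0$, unless the algorithm stops. The only property of the test used in that proof is that stored points satisfy (2.1). The conclusion therefore also holds with the hull test.

## 3. Global acceptance of Newton steps

Let $\mathcal B_n$ be the class of systems that satisfy the following assumptions.

**A1:** Each component of $c$ is convex and twice continuously differentiable on $\mathbb R^n$.

**A2:** For all $x$, the matrix $J(x)$ is nonsingular and $J(x)^{-1}\ge0$.

**A3:** The system has a solution $x_*$.

We use convexity in the form
$$c(y)\ge c(x)+J(x)(y-x). \tag{3.1}$$

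### 3.1. The acceptance theorem

Our first lemma is classical [10, section 13.3]. We include its short proof.

**Lemma 3.1.** *Let $c\in\mathcal B_n$. Then $x_*$ is unique, and (1.2) converges to it from every $x_0$. Moreover,*
$$r_k\ge0\quad\text{and}\quad x_*\le x_{k+1}\le x_k$$
*for all $k\ge1$, and also for $k=0$ if $r_0\ge0$.*

*Proof.* Taking $(x,y)=(x_k,x_{k+1})$ in (3.1) gives $r_{k+1}\ge0$. Taking $(x,y)=(x_k,x_*)$ and multiplying by $J_k^{-1}$ gives $x_*\le x_{k+1}$. If $r_k\ge0$, then $s_k\le0$. Hence the iterates converge, and $r_k=-J_ks_k\to0$. Finally, (3.1) and A2 show that each of two solutions is at most the other. □

The next observation supplies the weights for the hull test.

**Lemma 3.2.** *Let $c\in\mathcal B_n$, and consider (1.2) with $0\le q<k$, $r_q\ge0$, and $r_{k-1}\ne0$. Then there is a $w\in\Sigma$ such that*
$$\langle w,r_\ell-r_k\rangle\ge\frac{\|s_{k-1}\|_\infty}{\|J_k^{-1}\|_\infty}>0\qquad(q\le\ell<k). \tag{3.2}$$

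*Proof.* By (3.1), A2, and Lemma 3.1,
$$J_k^{-1}(r_\ell-r_k)\ge x_\ell-x_k\ge-s_{k-1}\ge0 .$$
Choose a row in which $-s_{k-1}$ attains its largest component. Let $w$ be that row of $J_k^{-1}$ divided by its sum. The sum is positive and at most $\|J_k^{-1}\|_\infty$, so (3.2) follows. □

Given $x_0$, let $D=\{x:x_*\le x\le x_1\}$, where $x_1$ is the first Newton iterate. Define
$$\beta=\max_{x\in D}\|J(x)^{-1}\|_\infty,\qquad
\omega=\max_{x,y\in D}\ \max_{\|s\|_\infty\le1}\|(J(x)-J(y))s\|,\qquad \kappa=\beta\omega .$$
These numbers are finite because $D$ is compact.

**Theorem 3.3.** *Let $c\in\mathcal B_n$, let $x_0$ be arbitrary, and suppose that $\gamma\kappa<1$. With singleton groups and either test, Algorithm 2.1 rejects no step and generates the Newton sequence (1.2). Furthermore,*
$$\|r_{k+1}\|\le n\kappa\left(\frac{n\kappa}{1+n\kappa}\right)^{k-1}\|r_1\|\qquad(k\ge1). \tag{3.3}$$

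*Proof.* Along the Newton sequence, for $k\ge2$,
$$\|r_k\|=\left\|\int_0^1\big[J(x_{k-1}+\tau s_{k-1})-J_{k-1}\big]s_{k-1}\,d\tau\right\|\le\omega\|s_{k-1}\|_\infty . \tag{3.4}$$
The first step is accepted because the filter is empty. Suppose that the algorithm has produced the Newton iterates $x_1,\dots,x_{k-1}$ and has not stopped. The flag is then off. Every filter entry is one of the nonnegative vectors $r_1,\dots,r_{k-1}$, and the next trial value is $r_k\ge0$. Lemma 3.2 with $q=1$ and (3.4) give
$$\langle w,r_\ell-r_k\rangle\ge\|s_{k-1}\|_\infty/\beta>\gamma\omega\|s_{k-1}\|_\infty\ge\gamma\|r_k\|\qquad(1\le\ell<k).$$
Thus (2.2) holds, and so does (2.1). This proves the first assertion by induction.

For the rate, put $u_k=x_k-x_*\ge0$ for $k\ge1$. From (3.1) at $x_*$ we have $u_k\le J(x_*)^{-1}r_k$, and hence $\|u_k\|_1\le n\beta\|r_k\|$. With (3.4), this yields
$$\|u_{k+1}\|_1\le n\kappa\|s_k\|_1=n\kappa\,(\|u_k\|_1-\|u_{k+1}\|_1).$$
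So $\|u_k\|_1$ contracts by the factor $n\kappa/(1+n\kappa)$. Now (3.3) follows from $\|r_{k+1}\|\le\omega\|u_k\|_1$ and $\|u_1\|_1\le n\beta\|r_1\|$. □

The constant $\kappa$ involves neither second derivatives nor the size of the linear part of $c$. Two examples illustrate this.

First, let $c(x)=Ax+\phi(x)-b$, where $A$ is the five-point Dirichlet discretization of the negative Laplacian on the unit square. Let $\phi$ act componentwise and be smooth and convex, with $0\le\phi'\le\Lambda$. Then $0\le J^{-1}\le A^{-1}$ and $\|A^{-1}\|_\infty\le1/8$, so $\kappa\le\Lambda\sqrt n/8$. The margin used in [4] satisfies $\gamma\le1/(2\sqrt n)$ for singleton groups. The theorem then applies on every mesh, and for every $b$ and $x_0$, if $\Lambda<16$.

Second, let $c(x)=x-T(x)$, where $T$ is a smooth concave Bellman operator whose Jacobian is $\alpha<1$ times a stochastic matrix. Then $\kappa\le2\alpha\sqrt n/(1-\alpha)$, however large the curvature of $T$ may be. Newton's method is here a form of policy iteration [11].

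If $x_*\le x_0$ and $c(x_0)\ge0$, the proofs need A2 only between $x_*$ and $x_0$, and (3.1) only for comparable points of that box. In this form they cover the discrete Bratu problem $Ax+\lambda\exp(-x)=0$ with $\lambda>0$ and $x_0=0$, whenever $J(x_*)$ is a nonsingular M-matrix.

### 3.2. Sharpness

All our constructions lie in a subclass $\mathcal M_n\subset\mathcal B_n$. Its members are infinitely differentiable, and their Jacobians have nonpositive off-diagonal entries and positive row sums. Recall that such a matrix has a nonnegative inverse, whose $\infty$-norm is at most the reciprocal of the least row sum.

We build these systems by *smoothing*. Let each component of $\bar c$ be a maximum of finitely many affine pieces. Convolve $\bar c$ with an even, nonnegative $C^\infty$ kernel of unit mass, supported in a ball of radius $\delta$. The result $c$ has the following properties.

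- Its components are smooth and convex.
- The gradient of each component is a convex combination of the gradients of its pieces. The sign and row-sum conditions are therefore preserved.
- If one piece is maximal throughout the ball of radius $2\delta$ about $x$, the component equals that piece near $x$.

**Proposition 3.4.** *Let $n$, $\gamma$, $\Delta_0$, and $K>1/\gamma$ be given. There are $c\in\mathcal M_n$ and $x_0$ with $\kappa=K$ for which Algorithm 2.1, with singleton groups and either test, rejects its second step.*

*Proof.* Put $a=K/\sqrt n$. Since $1/a<\gamma\sqrt n$, we can choose $h>1/a$ with $(1+a)h-1<\gamma\sqrt n$. Let $\psi$ be a smoothing, with small $\delta$, of
$$\max\{u,\ (1+a)(u-1),\ 2(1+a)(u-1-h)\}.$$
From a sufficiently large $u_0$, Newton's method for $\psi$ visits $1+h$, $1$, and $0$. On $[0,1+h]$, the derivative $\psi'$ increases from $1$ to $1+a$.

Let $c$ apply $u\mapsto\psi(u/M)$ to each coordinate, and take $x_0=Mu_0e$. Then $\beta=M$ and $\omega=a\sqrt n/M$, so $\kappa=K$. For large $M$, the first two steps are longer than $\Delta_0$. Hence $r_1=(1+a)he$ is stored, and the next trial residual $e$ fails (2.1) by the choice of $h$. □

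## 4. The possible residual sequences

We now show that Lemma 3.2 accounts for every restriction on the order in which positive residuals can appear.

### 4.1. A characterization

We first prescribe consecutive residuals under an additional condition.

**Lemma 4.1.** *Let $z_0,\dots,z_N\in\mathbb R^n$ be positive, and let $w_0,\dots,w_N\in\Sigma$ satisfy*
$$\langle w_k,z_\ell-z_k\rangle>0\qquad(0\le\ell<k\le N) \tag{4.1}$$
*and*
$$b_k:=z_{k+1}+\langle w_k,z_k-z_{k+1}\rangle e>0\qquad(0\le k<N). \tag{4.2}$$
*Then there are $c\in\mathcal M_n$ and $x_0$ whose Newton residuals are $z_0,\dots,z_N,0$. All the steps can be made longer than any given number.*

*Proof.* Set $z_{N+1}=0$, so that the formula in (4.2) also gives $b_N>0$. For large numbers $T_0,\dots,T_N$ to be chosen, define
$$x_k=z_k-(T_0+\dots+T_{k-1})e\qquad(0\le k\le N+1).$$
For $k\le N$, the vector $d_k=x_k-x_{k+1}=z_k-z_{k+1}+T_ke$ is positive when $T_k$ is large. Let $E_k$ be the positive diagonal matrix with $E_kd_k=b_k$, and put
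$$A_k=I-ew_k^T+E_k,\qquad L_k(x)=z_k+A_k(x-x_k).$$
Since $(I-ew_k^T)e=0$, the matrix $A_k$ has the positive row sums $E_ke$. Its off-diagonal entries are nonpositive. Also,
$$A_kd_k=z_k-z_{k+1}-\langle w_k,z_k-z_{k+1}\rangle e+b_k=z_k .$$
Thus $L_k(x_k)=z_k$ and $L_k(x_{k+1})=0$.

We claim that the $T_k$ can be chosen so that
$$L_k(x_\ell)<z_\ell\qquad\text{whenever }\ell\ne k\text{ and }(k,\ell)\ne(N,N+1). \tag{4.3}$$
For $\ell=k+1\le N$, this is the positivity of $z_{k+1}$.

For $\ell<k$, we have
$$L_k(x_\ell)=z_\ell-\langle w_k,z_\ell-z_k\rangle e+E_k(x_\ell-x_k).$$
Here $x_\ell-x_k$ depends only on $T_0,\dots,T_{k-1}$, while $E_k\to0$ as $T_k\to\infty$. By (4.1), the inequality holds for large $T_k$.

For $\ell\ge k+2$, we have
$$L_k(x_\ell)=A_k(z_\ell-z_{k+1})-(T_{k+1}+\dots+T_{\ell-1})E_ke .$$
The matrices $A_k$ and $E_k$ depend only on $T_k$, so every component tends to $-\infty$ as $T_{\ell-1}\to\infty$.

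Each inequality is thus secured by making the last $T_i$ that it involves sufficiently large, given the earlier ones. Choosing $T_0,\dots,T_N$ successively proves the claim.

Let $c$ be a smoothing of the componentwise maximum of $L_0,\dots,L_N$. By (4.3), for small $\delta$ we have $c=L_k$ near $x_k$ for $k\le N$, and $c=L_N$ near $x_{N+1}$. Therefore $c(x_{N+1})=0$ and $c\in\mathcal M_n$, and Newton's method visits $x_0,\dots,x_{N+1}$. The steps are as long as we wish because the $T_k$ can be taken arbitrarily large. □

Condition (4.2) holds when consecutive vectors are close. We can arrange this by inserting further vectors without losing (4.1).

**Lemma 4.2.** *Every finite sequence of positive vectors that satisfies (4.1) is a subsequence of one that satisfies both (4.1) and (4.2), for suitable weights.*

*Proof.* Following Afriat [1], we construct affine functions
$$a_k(z)=v_k+\lambda_k\langle w_k,z-z_k\rangle .$$
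Start with $v_0=0$ and $\lambda_0=1$. At stage $k$, choose $v_k<v_{k-1}$ so that $v_k\le a_\ell(z_k)$ for all $\ell<k$. Then use (4.1) to choose $\lambda_k>0$ so large that $a_k(z_\ell)\ge v_\ell$ for all $\ell<k$. The concave function $V=\min_k a_k$ satisfies
$$V(z_k)=v_k,\qquad V(0)\le a_N(0)<v_N .$$

For $\tau\in[0,N]$, let $z(\tau)$ and $v(\tau)$ be the piecewise linear interpolants of the $z_k$ and the $v_k$. Concavity gives $V(z(\tau))\ge v(\tau)>V(0)$. Since $z(\tau)>0$, the function $\mu\mapsto V(\mu z(\tau))$ is strictly increasing. It therefore takes the value $v(\tau)$ at a unique $\mu(\tau)\in(0,1]$, namely
$$\mu(\tau)=\max_i\frac{v(\tau)-a_i(0)}{\lambda_i\langle w_i,z(\tau)\rangle}.$$
This function is continuous, and it equals 1 at the integers. The curve $\mu(\tau)z(\tau)$ is thus continuous and positive, it passes through $z_0,\dots,z_N$, and $V$ decreases strictly along it.

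Sample the curve at the multiples of $1/M$. To a sample $y$, assign a weight $w_i$ with $a_i(y)=V(y)$. For every earlier sample $y'$,
$$\lambda_i\langle w_i,y'-y\rangle=a_i(y')-a_i(y)\ge V(y')-V(y)>0,$$
which is (4.1). For large $M$, consecutive samples differ in the $\infty$-norm by less than the smallest component attained on the curve. This gives (4.2). □

Together, these lemmas yield our main result.

**Theorem 4.3.** *For positive vectors $z_0,\dots,z_N\in\mathbb R^n$, the following statements are equivalent.*

1. *They form a subsequence of the Newton residuals of some $c\in\mathcal B_n$ from some starting point.*
2. *The same holds with $c\in\mathcal M_n$.*
3. *$z_k\notin\operatorname{conv}\{z_0,\dots,z_{k-1}\}+\mathbb R^n_+$ for $k=1,\dots,N$.*

*If statement 3 holds and all the vectors lie in a box $[a,2a)^n$ with $a>0$, they can be realized as consecutive residuals.*

*Proof.* As in (2.3), statement 3 is equivalent to the existence of weights satisfying (4.1). Lemma 3.2, with $r_q=z_0$, shows that 1 implies 3. Lemmas 4.2 and 4.1 show that 3 implies 2, and 2 clearly implies 1. In the box, each component of $b_k$ exceeds $a+a-2a=0$, so Lemma 4.1 applies directly. □

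To interpret the theorem, consider any test that sees only an ordered list of stored residuals and a trial residual, all of them positive. Call it *transparent* if it accepts whenever these vectors form a subsequence of the Newton residuals of a system in $\mathcal B_n$. Subsequences are the relevant objects, since a filter need not store every iterate.

Theorem 4.3 says that the hull test with $\gamma=0$ is transparent. It also says that every transparent test accepts each sequence that the hull test accepts term by term. In this sense the hull test is the strictest possible.

Now suppose that a test is *pairwise*, so that it rejects when some one entry forbids the trial vector. The case $N=1$ shows that it is transparent only if an entry $z_0$ forbids nothing outside $z_0+\mathbb R^n_+$. The strictest transparent pairwise test is therefore the dominance test of [4], with singleton groups and zero margin.

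### 4.2. Merit functions and equation grouping

The construction also shows that the residual cannot be compressed.

**Corollary 4.4.** *Let $n\ge2$.*

(a) *For any norm on $\mathbb R^n$ and any positive numbers $\nu_0,\dots,\nu_N$, there are $c\in\mathcal M_n$ and $x_0$ whose Newton residuals $r_0,\dots,r_N$ have norms $\nu_0,\dots,\nu_N$.*

(b) *If all singletons are among the groups, Algorithm 2.1 rejects no step for $c\in\mathcal B_n$ when $\gamma\sqrt p\,\kappa<1$. If some singleton is not a group, there are $c\in\mathcal M_n$ and $x_0$ for which the second Newton step is rejected for every margin.*

(c) *Suppose that the filter coordinates are any $p<n$ continuous functions of the residual. Then, for some $c\in\mathcal M_n$ and $x_0$, the Newton residual $r_2$ fails (2.1) against the entry for $r_1$, for every $\gamma\ge0$.*

*Proof.* Suppose that the $i$th components of a positive sequence decrease strictly. Then (4.1) and (4.2) hold with every $w_k$ equal to the $i$th coordinate vector. Lemma 4.1 therefore realizes the sequence as consecutive residuals, whatever its other components are.

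For (a), take $z_k=(\varepsilon/(k+1),\zeta_k,\dots,\zeta_k)$ with $\varepsilon>0$ small. The intermediate value theorem provides $\zeta_k>0$ such that $z_k$ has norm $\nu_k$.

For the first part of (b), repeat the proof of Theorem 3.3 with $w$ supported on the singleton groups, using $\|\theta(x)\|\le\sqrt p\,\|c(x)\|$. For the second part, suppose that $\{i\}$ is not a group. Realize the sequence $3e,\,2e,\,z$ with steps longer than $\Delta_0$, where $z$ has $i$th component 1 and all other components 3. The entry for $2e$ is stored. On a group of size $q$, the squared norm of $2e$ is $4q$. That of $z$ is $9q$ if the group omits $i$, and $9q-8$ if it contains $i$, in which case $q\ge2$. Every group norm increases, so $z$ is rejected.

For (c), invariance of domain gives distinct positive vectors $z,z'$ with the same filter coordinates. After exchanging them if necessary, some component of $z$ is smaller than that of $z'$. Realize the sequence $2z',\,z',\,z$. □

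By part (a), no rule that compares the residual norm with its maximum over a fixed number of previous iterates, as in [6], accepts all Newton steps on this class.

### 4.3. The capacity of the hull test

The two tests have the same threshold in Theorem 3.3, but they differ in how long they can tolerate a lack of progress. The next bound uses a cap-packing argument familiar from convex approximation (compare [2]). It does not require A1–A3.

**Proposition 4.5.** *For any $\nu>0$, a run with the hull test stores at most*
$$2p\,3^p\,\gamma^{-(p+1)/2}$$
*vectors with norm in $[\nu,2\nu]$. In contrast, there is a sequence of at least $(3\gamma\sqrt p)^{-p}$ positive vectors in this range, each of which passes (2.1) against all its predecessors.*

*Proof.* By homogeneity, take $\nu=1$. List the stored vectors in this range in chronological order. Deletions do not alter the test, and $\|w\|\le1$ on $\Sigma$. Hence each $\theta_k$ has a unit vector $u_k$ with $\langle u_k,\theta_\ell-\theta_k\rangle>\gamma$ for all $\ell<k$. The cap
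$$C_k=\{z:\ \|z-\theta_k\|\le1,\ \langle u_k,z-\theta_k\rangle\le\gamma-1\}$$
therefore misses the unit ball about every earlier $\theta_\ell$. The caps are thus disjoint, and they lie in the ball of radius 3 about the origin.

Let $U_p$ be the volume of the unit ball in $\mathbb R^p$. Each cap contains a cone of height $\gamma$ and base radius $\sqrt\gamma$, so its volume is at least $U_{p-1}\gamma^{(p+1)/2}/p$. The bound follows from $U_p\le2U_{p-1}$.

For the second assertion, list a grid of spacing $3\gamma$ in the cube $[1/\sqrt p,2/\sqrt p]^p$, anchored at a corner, in decreasing lexicographic order. For any two points, (2.1) holds in the first coordinate in which they differ. □

## 5. The cost of grouping

A rejected Newton step might be harmless if the trust-region steps soon made up for it. We show that this need not happen, even for well-conditioned systems. The assumptions on the constants below include the values $\eta_1=0.01$, $\eta_2=0.9$, and $\gamma\le0.001$ of [4].

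**Theorem 5.1.** *Let $\Delta_0=1$, $\eta_1<1/2<\eta_2$, and $\gamma\le1/20$. Fix a partition of the equations in which some group has at least two members. There is an $\alpha>0$, depending only on $\eta_1$ and $\eta_2$, such that for all large $R$ there are $c\in\mathcal M_n$ and $x_0$ with the following properties.*

1. *$\|c(x_0)\|=4\sqrt2\,R$ and $\kappa<20$. Moreover, $J$, $J^{-1}$, and the second derivatives of $c$ are bounded on $\mathbb R^n$ independently of $R$.*
2. *With singleton groups, Algorithm 2.1 finds the exact solution in four iterations.*
3. *With the given partition, its iterates satisfy $\|c(x_k)\|>R$ for all $k\le\alpha R$.*

*Proof.* It suffices to treat $n=2$ with one group. For larger $n$, place the two equations below in a common group, and let each other equation set its own variable to zero. If these variables start at zero, they remain there and affect neither test.

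*The system.* Write $x=(\xi_1,\xi_2)$ and use the orthonormal coordinates
$$t=(4\xi_1+3\xi_2)/5,\qquad y=(3\xi_1-4\xi_2)/5 .$$
Put $h=1/(2\sqrt2)$. Let $c$ be the smoothing, with a fixed kernel of radius $\delta=1/10$, of
$$\begin{aligned}
\bar c_1&=\max\{t+4y,\ \ t+2y,\ \ 2(t-R)+4(y-h)\},\\
\bar c_2&=\max\{t-2y,\ \ t-4y,\ \ 2(t-R)-4(y-h),\ \ \tfrac32R-t-10y\}.
\end{aligned}$$
In the $\xi$ coordinates, five times the gradients of the pieces are
$$(16,-13),\ (10,-5),\ (20,-10)\qquad\text{and}\qquad(-2,11),\ (-8,19),\ (-4,22),\ (-34,37).$$
The off-diagonal entries of $J$ are therefore negative, and its row sums are at least $3/5$. Hence $\beta\le5/3$. The two sets of gradients have $\ell_1$ diameters $3$ and $58/5$, so $\omega<12$ and $\kappa<20$. The derivative bounds follow because the kernel and the gradients of the pieces do not depend on $R$.

Points are written as $(t,y)$ from now on, and all implied constants are absolute. Take $x_0=(3R,h)$, where $c(x_0)=(4R,4R)$.

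*The Newton sequence.* At $x_0$ the third pieces are active, and so $x_1=(R,h)$. There the first pieces are active, and so $x_2=(0,0)$. At the origin, $c_2$ is its fourth piece. By evenness of the kernel, the linearization of $c_1$ there is $t+3y+O(1)$. This gives
$$x_3=(-9R/14,\ 3R/14)+O(1).$$
At $x_3$ the active pieces are $t+4y$ and $\frac32R-t-10y$. Their common zero is $x_4=(-R,R/4)$, and they are still the only active pieces near that point. Thus $c(x_4)=0$ and $c\in\mathcal M_2$. Theorem 3.3 now proves statement 2.

*The run with one group.* The first step has length $2R$. It is accepted, and the value $\|c(x_1)\|=\sqrt2R+O(1)$ is stored. Write $d=|y|-h$, and consider the set
$$Z=\{(t,y):\ 0.9R\le t\le R,\ |d|\le1/10\}.$$
For large $R$, near each point of $Z$ we have
$$c=(t+|y|+3y,\ t+|y|-3y),\qquad f=(t+|y|)^2+9y^2 .$$
In particular, $\|c\|>R$ on $Z$. Every Newton step from $Z$ leads to the origin, where $\|c\|\ge3R/2$. Such a step is longer than 1 and fails the test against the stored entry. If the radius is 1, the step is therefore rejected, the radius is kept, and the flag is turned on.

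Next consider a restricted step with radius 1 from a point $x\in Z$. Put $a=t+|y|$ and $u=(1,\operatorname{sign}y)/\sqrt2$. For $s=(s_t,s_y)$, the model is
$$m(s)=(a+\sqrt2\langle u,s\rangle)^2+9(y+s_y)^2 .$$
Its gradient is $2\sqrt2\,a\,u+O(1)$ throughout the unit ball. Both the constrained minimizer and the Cauchy point consequently equal $-u+O(1/R)$. Since $1/\sqrt2=2h$, the sign of $y$ changes, and the trial point $x^+$ satisfies
$$t^+=t-2h+O(1/R),\qquad d^+=-d+O(1/R). \tag{5.1}$$
Provided that $x^+\in Z$, the actual and predicted reductions are
$$f(x)-f(x^+)=2a(2h+2d)+O(1),\qquad m(0)-m(s)=8ah+O(1).$$
It follows that
$$\rho=\tfrac12+\sqrt2\,d+O(1/R). \tag{5.2}$$

At $x_1$ we have $t=R$ and $d=0$. By (5.1), there is an absolute constant $C\ge1$ such that $|d|\le Cj/R$ and $R-j\le t\le R$ after $j$ of these steps, as long as they start in $Z$. Choose $\alpha>0$ so that
$$C\alpha\le1/10,\qquad \sqrt2\,C\alpha<\min\{\tfrac12-\eta_1,\ \eta_2-\tfrac12\}.$$
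For large $R$, induction shows that the first $\lfloor\alpha R\rfloor$ restricted steps stay in $Z$ and, by (5.2), have $\eta_1<\rho<\eta_2$. They are therefore regular, and they change neither the filter nor the radius. Each is preceded by a rejected Newton step. This proves statement 3. □

The same computation applies to the ordinary monotone trust-region method started at $x_1$ with radius 1.

For general systems with Lipschitz and uniformly nondegenerate Jacobians, Yudin and Gasnikov [13] show that a count proportional to $\|c(x_0)\|$ is unavoidable, in high dimension, for methods that move in the span of the Jacobian rows seen so far. On $\mathcal B_n$ with $n$ and $\kappa<1/\gamma$ fixed, (3.3) gives a count logarithmic in $\|r_1\|$. Theorem 5.1 shows that merging two filter coordinates can forfeit this advantage.

## 6. Further comments and perspectives

On convex inverse-positive systems, the multidimensional filter tests a property that Newton's residuals actually have. At zero margin, it tests all that can be inferred from a pair of positive residuals, and the hull test does the same for a longer list. This gives a reason to keep equations separate, which must be weighed against the storage saved by grouping them.

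The results have several limits. They concern exact Newton steps, whereas the experiments in [4] use truncated iterations on a wider set of problems, so we do not claim to explain those runs in full. By Proposition 3.4, no fixed positive margin serves the whole class. The systems built in Lemma 4.1 may have very large $\kappa$, and stricter tests may be available when a bound on $\kappa$ is known. We have also made no numerical study of whether the hull test repays the cost of its linear program.

Two questions remain open. The first is to characterize consecutive residual sequences in general, since Theorem 4.3 does so only within a box $[a,2a)^n$ and otherwise allows intermediate iterates. The second is to find a practical stopping rule for a Krylov solver under which the acceptance theorem survives.
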